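# On the Limits of Convex Calibration in Marginal Distribution Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far convex calibration of the marginal distribution model (MDM) can be extended when the scale parameters are unknown. Under the marginal exponential model (MEM), the log likelihood is concave in the partworths for given scales, but it is not jointly concave. We allow any change of variables, in any dimension, followed by any concave log likelihood that is fixed in advance and loses at most $\varepsilon\in(0,1]$ per observation against MEM. Suppose there are $K$ alternatives with alternative specific constants, $d\ge1$ attributes, and a scale ratio of at most $\rho$. We show that the logarithm of the least number of variables is of order $\sqrt{\min\{K,\rho,1/\varepsilon\}}$, up to an additive $O(\ln(d+1))$ term and factors polylogarithmic in $K\rho/\varepsilon$. For fixed $\rho>1$ and $d$, we also find the exponent of $K$ to leading order as $\varepsilon\to0$. Size polynomial in $K$ and $1/\varepsilon$ is impossible for every scale family with a continuous positive density on an interval. Finally, with two attributes and one unknown scale, no measurable convex loss in finitely many variables is Fisher consistent for MEM on every choice task with quadratically growing excess risk. The bounds are unconditional. They concern the size of formulations rather than running time.

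*Keywords*: discrete choice model; convex optimization; scale heterogeneity; lower bounds

## 1. Introduction

Much of the practical appeal of the multinomial logit (MNL) model comes from its concave log likelihood (McFadden 1974). Daganzo and Kusnic (1993) extended this property to the nested logit model with given scale parameters. Mishra et al. (2014) extended it to the marginal distribution model of Natarajan et al. (2009), provided that the marginal tails are convex and log concave. Their leading example is the marginal exponential model, in which each alternative has its own scale.

In applications, the scales must be estimated too. Mishra et al. (2014) observe that the problem is then nonconvex, and they solve it with a general nonlinear solver. Later work meets the same boundary. Lin et al. (2026) obtain a convex Fenchel–Young estimator for a given perturbation function, but use a bilevel problem to learn the perturbation. For nested logit, Pham et al. (2025) place a conic program inside an outer loop over the scales, and Pham and Mai (2026) use branch and bound. In a different direction, Ruan et al. (2022) show that finding the best fitting nonparametric MDM for assortment data is NP-hard.

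These results do not say whether the nonconvexity belongs to the model or only to its parametrization. To see the difference, consider the heteroskedastic logit probabilities
$$\frac{e^{\alpha_k\beta'x_k}}{\sum_l e^{\alpha_l\beta'x_l}},$$
a version of which is a benchmark in Mishra et al. (2014). The log likelihood is not concave in $(\alpha,\beta)$. It becomes concave once the products $\alpha_k\beta$ are treated as free variables, at the cost of a $K$-fold increase in dimension. One might hope that some such device works for MEM.

We show that no such device has polynomial size, and we determine the size that is needed. The change of variables may be discontinuous, and the concave functions may be arbitrarily hard to evaluate. Mishra et al. (2014) close by asking how the numbers of alternatives and attributes affect identification. Our results answer the corresponding question for convex calibration: attributes cost at most a linear factor, whereas alternatives can cost $\exp(\Omega(\sqrt K))$.

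The question is in the spirit of extended formulations (Yannakakis 1991). The closest lower bounds that we know for general convex losses come from learning theory. Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) bound the dimension of a convex surrogate for one conditional distribution. In our setting that dimension is at most $K-1$, and the difficulty arises from sharing parameters across tasks. Chornomaz et al. (2024) bound the dimension of reductions from classification to stochastic convex optimization in terms of VC dimensions. Our lower bound combines a Radon-type argument with the pattern matrix method of Sherstov (2011). Our upper bounds use monomial variables, as in Sherali and Adams (1990), and the Chebyshev polynomials familiar from iterative linear solvers.

The paper is organized around the following contributions.

In §2, we define concave lifts of the likelihood and state two-sided bounds on their size.

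In §3, we prove the lower bound. Near a point where the scales are not identified, concavity forces the first-order behavior of the model to be almost linear in the new variables. For MEM this requires a high dimension.

In §4, we construct lifts that nearly attain the lower bound, uniformly over unbounded partworths and attributes.

In §5, we show that changing the marginal family does not restore polynomial size. We also rule out exact calibration by a broad class of convex losses.

## 2. Concave Lifts Under MDM

### 2.1. Marginal Exponential Model

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. A choice task $x=(x_1,\dots,x_K)$ assigns an attribute vector $x_k\in\mathbb R^d$ to each alternative, where $d\ge1$. The deterministic utility is $V_k=a_k+\beta'x_k$, where $a_k$ is an alternative specific constant. When error term $k$ has distribution function $F(\alpha_k\,\cdot)$, the MDM choice probabilities are
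$$P_k=1-F\big(\alpha_k(\lambda-V_k)\big),\qquad \sum_{k\in\mathcal K}P_k=1,\tag{1}$$
where $\lambda$ is chosen to satisfy the second equation (Natarajan et al. 2009). MEM is the exponential case,
$$P_k(\theta,x)=e^{\alpha_k(V_k-\lambda)}.\tag{2}$$
The parameter $\theta=(a,\beta,\alpha)$ ranges over $\Theta=\mathbb R^K\times\mathbb R^d\times[1,\rho]^K$. A common factor in the scales can be moved into $(a,\beta)$, so $\rho$ simply bounds the ratio of two scales. Until §5, the model is MEM. We write $\mathrm{KL}(r\|P)=\sum_k r_k\ln(r_k/P_k)$.

### 2.2. Concave Lifts

**Definition 1.** An *$\varepsilon$-lift of dimension $D$* consists of a convex set $\mathcal C\subseteq\mathbb R^D$, a map $\phi:\Theta\to\mathcal C$, and concave functions $L_k(\cdot,x):\mathcal C\to[-\infty,0]$ such that, for every task $x$,
$$\sum_{k\in\mathcal K} e^{L_k(w,x)}\le1\quad\text{for all }w\in\mathcal C,\tag{3}$$
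$$L_k(\phi(\theta),x)\ge\ln P_k(\theta,x)-\varepsilon\quad\text{for all }\theta\in\Theta,\ k\in\mathcal K.\tag{4}$$
The least such $D$ is denoted by $D^*=D^*(K,d,\rho,\varepsilon)$.

Given a lift and observations $(x^i,k_i)$, one can maximize the concave function $\sum_iL_{k_i}(w,x^i)$. The optimal value is at least the global MEM optimum less $\varepsilon$ per observation. By (3), normalizing the numbers $e^{L_k}$ into choice probabilities can only improve the fit. Auxiliary variables that belong to one observation, such as $\lambda$, are absorbed in $L_k$ and are not counted.

The definition covers three natural approaches.

(a) *Reparametrization.* Any change of variables that makes the log likelihood concave on a convex domain is a $0$-lift. For known scales, Theorem 3 of Mishra et al. (2014) gives one with $K+d$ variables.

(b) *Enlarging the model.* Any choice model with log-concave probabilities that contains MEM is a $0$-lift.

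(c) *Relaxation.* Suppose that finite concave functions $\bar L_k$ satisfy $\bar L_k(\phi(\theta),x)\ge\ln P_k(\theta,x)$. On a single task, every positive share vector $r$ is generated by MEM, so the true optimal value per observation is $\sum_kr_k\ln r_k$. If the relaxed value never exceeds this by more than $\varepsilon$, then taking $r_k\propto e^{\bar L_k(w,x)}$ shows that $\bar L-\varepsilon$ is an $\varepsilon$-lift. Our lower bounds thus apply to relaxations that are required to be accurate only on correctly specified, noiseless data.

### 2.3. Size of the Smallest Lift

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. For $K\ge2$, $d\ge1$, $\rho\ge1$, and $0<\varepsilon\le1$, put $M=\min\{K,\rho,1/\varepsilon\}$ and $\Lambda=\ln(2K\rho/\varepsilon)$. Then*
$$c\sqrt M-C\ \le\ \ln(D^*+1)\ \le\ \ln(d+1)+C\sqrt M\,\Lambda^4 .$$

For example, with one attribute, scale ratio $K$, and tolerance $1/K$, the smallest lift has $\exp(K^{1/2+o(1)})$ variables. The model itself has $2K+1$ parameters.

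For a bounded scale ratio we can be more precise. Throughout the paper, let
$$\kappa=\frac{\sqrt\rho-1}{\sqrt\rho+1}.$$

**Theorem 2.** *Fix $\rho>1$ and $d\ge1$. As $\varepsilon\to0$, both $\liminf_{K\to\infty}\ln D^*/\ln K$ and $\limsup_{K\to\infty}\ln D^*/\ln K$ are*
$$\frac{\ln(1/\varepsilon)}{2\ln(1/\kappa)}+O\big(\ln\ln(1/\varepsilon)\big),$$
*where the implied constant depends only on $\rho$.*

Thus any amount of scale heterogeneity rules out size polynomial in $K$ and $1/\varepsilon$. When $\rho=4$, each ninefold reduction of the tolerance costs, to leading order, another factor of $K$. Both theorems are deduced in the appendix from Theorems 3–5.

## 3. Lower Bounds Under MEM

### 3.1. A Consequence of Concavity

Fix an $\varepsilon$-lift and a finite set $\Theta_0\subset\Theta$. Call $g:\Theta_0\to\mathbb R$ *balanced* if
$$\sum_\theta g(\theta)=0,\qquad\sum_\theta g(\theta)\phi(\theta)=0,\qquad\sum_\theta|g(\theta)|=1 .$$
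As in Radon's theorem, a balanced function exists whenever $|\Theta_0|\ge D+2$.

**Lemma 1.** *For every balanced $g$, task $x$, probability vector $r$, and alternative $k$ with $r_k>0$,*
$$2r_k\Big|\sum_\theta g(\theta)\ln P_k(\theta,x)\Big|\le\max_{\theta\in\Theta_0}\mathrm{KL}\big(r\|P(\theta,x)\big)+\varepsilon .\tag{5}$$

*Proof.* Twice the positive part of $g$ and twice its negative part are probability distributions. Denote their expectations by $E_+$ and $E_-$. They give $\phi$ the same mean $w\in\mathcal C$. By concavity and (4),
$$L_l(w,x)\ge E_\pm\ln P_l-\varepsilon$$
for every $l$ and either sign. By (3) and Gibbs' inequality, $\sum_lr_lL_l(w,x)\le\sum_lr_l\ln r_l$, where terms with $r_l=0$ are omitted. Use $E_+$ for $l=k$ and $E_-$ for all other $l$. This gives
$$r_k(E_+\ln P_k-E_-\ln P_k)\le E_-\mathrm{KL}(r\|P)+\varepsilon .$$
Exchanging the signs completes the proof. □

If all the vectors $P(\theta,x)$ are within $\eta$ of $r$, then the divergence in (5) is of order $\eta^2$. A balanced function must therefore almost cancel the terms of order $\eta$ on the left.

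We will apply the lemma to menus $S\subseteq\mathcal K$. Let $\beta=(1,0,\dots,0)$ throughout $\Theta_0$. Set $x_k=0$ for $k\in S$ and $x_k=(-\Gamma,0,\dots,0)$ otherwise. As $\Gamma\to\infty$, the probabilities converge to those obtained by restricting the sum in (1) to $S$, with $V_k=a_k$. Since $\Theta_0$ is finite and $g$ does not depend on $\Gamma$, inequality (5) holds for these menu probabilities whenever $r$ is supported on $S$.

### 3.2. Finding a Balanced Function

Let $\Omega=\{-1,1\}^{n\times N}$. A *selector* $\sigma$ specifies an index $j_i\in\{1,\dots,N\}$ and a sign $u_i$ for each $i\le n$. For $s\in\Omega$, put $s_\sigma=(u_is_{ij_i})_{i\le n}$. Expectations on cubes are with respect to the uniform distribution. The next lemma is the pattern matrix argument of Sherstov (2011), in the form that we need.

**Lemma 2.** *Let $f,\psi:\{-1,1\}^n\to\mathbb R$ satisfy $|f|\le1$, $E|\psi|=1$, and $E[\psi f]\ge\delta>0$. Suppose that $\psi$ is orthogonal to all monomials of degree less than $t$. Let $\Phi:\Omega\to\mathbb R^D$ be any map, with $D+1\le\delta^2N^t/16$. Then there are a selector $\sigma$ and a function $g:\Omega\to\mathbb R$ such that*
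$$\sum_sg(s)=0,\quad\sum_sg(s)\Phi(s)=0,\quad\sum_s|g(s)|=1,\quad\sum_sg(s)f(s_\sigma)\ge\frac\delta2 .$$

*Proof.* See the appendix.

The function $f$ that arises from MEM is the reciprocal of an average scale. For $R>1$ and $y\in[-1,1]$, define
$$f_R(y)=\frac{2}{(R+1)-(R-1)y},\qquad\kappa_R=\frac{\sqrt R-1}{\sqrt R+1}.$$
We regard $f_R$ as a function on $\{-1,1\}^n$ by letting $y$ be the average of the coordinates. Note that $0<f_R\le1$.

**Lemma 3.** *Let $t\ge1$ and $n\ge16(t^2+R)$. There is a function $\psi$ on $\{-1,1\}^n$, orthogonal to all monomials of degree less than $t$, with $E|\psi|=1$ and*
$$E[\psi f_R]\ge\tfrac14(1-1/R)\,\kappa_R^{\,t-1}.$$

*Proof.* See the appendix.

### 3.3. The Lower Bound

**Theorem 3.** *Let $\rho>1$, let $t\ge1$ be an integer, and put $n=\lceil16(t^2+\rho)\rceil$ and $N=\lfloor(K-1)/(2n)\rfloor$. If $\varepsilon\le\kappa^{2t}/(500n)$, then every $\varepsilon$-lift satisfies*
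$$D+1\ge\frac{(\kappa^2N)^t}{2000}.$$

*Proof.* We may assume $N\ge1$. Set
$$p=\frac{\sqrt\rho}{2(\sqrt\rho+t)},\qquad R=1+(1-p)(\rho-1),\qquad\delta=\frac{\kappa^t}{11},\qquad\eta=\frac{p\delta}{4\rho}.$$

*Step 1: Parameters and menus.* Label $2nN$ of the first $K-1$ alternatives by triples $(i,j,u)$ with $i\le n$, $j\le N$, and $u=\pm1$. For $s\in\Omega$, define $\theta(s)$ as follows. Alternative $(i,j,u)$ has scale $1$ if $us_{ij}=1$, and scale $\rho$ otherwise. All remaining alternatives, including $K$, have scale $1$. Take $\beta=(1,0,\dots,0)$ and
$$a_k=\frac{\ln((1-p)/n)+\eta}{\alpha_k}\quad(k<K),\qquad a_K=\ln p+\eta .$$

A selector $\sigma$ determines the menu $S=\{(i,j_i,u_i):i\le n\}\cup\{K\}$. Let $r$ put mass $p$ on $K$ and mass $(1-p)/n$ on each other member of $S$. On this menu,
$$P_k=r_ke^{\eta-\alpha_k\lambda},\qquad m:=\sum_{k\in S}r_k\alpha_k=\frac1{f_R(s_\sigma)} .$$
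If $\eta$ were zero, all the parameters $\theta(s)$ would give the same probabilities on all these menus.

*Step 2: The multiplier.* The normalization condition is $\sum_kr_ke^{-\alpha_k\lambda}=e^{-\eta}$. Since $\alpha_k\ge1$, we have $0<\lambda\le\eta$. Jensen's inequality gives $m\lambda\ge\eta$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives
$$e^{-\eta}\le1-m\lambda(1-\rho\eta/2)\le e^{-m\lambda(1-\rho\eta/2)} .$$
As $\rho\eta\le1$, it follows that $m\lambda\le\eta+\rho\eta^2$. Hence
$$\mathrm{KL}(r\|P)=m\lambda-\eta\le\rho\eta^2,\qquad|\lambda-\eta f_R(s_\sigma)|\le\rho\eta^2 .\tag{6}$$

*Step 3: The correlation.* Since $p\le1/2$, we have $R\ge(1+\rho)/2$. Therefore $1-1/R\ge(\rho-1)/(\rho+1)\ge\kappa$. The derivative of $\ln\kappa_R$ with respect to $\ln(R-1)$ is $1/\sqrt R$, so
$$\ln\frac{\kappa}{\kappa_R}\le\sqrt{\frac2\rho}\,\ln\frac1{1-p}\le\frac{2p}{\sqrt\rho}\le\frac1t .$$
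Lemma 3 now supplies a function $\psi$ with $E[\psi f_R]\ge\kappa^t/(4e)\ge\delta$.

*Step 4: The contradiction.* Suppose that $D+1\le\delta^2N^t/16$. Apply Lemma 2 with $\Phi(s)=\phi(\theta(s))$. We obtain a menu and a balanced $g$ for which, by (6),
$$\sum_sg(s)\lambda(s)\ge\eta\delta/2-\rho\eta^2 .$$
Since $\ln P_K=\ln p+\eta-\lambda$, Lemma 1 with $k=K$ gives
$$\varepsilon\ge p\eta\delta-2\rho\eta^2=\frac{p^2\delta^2}{8\rho}=\frac{\delta^2}{32(\sqrt\rho+t)^2}\ge\frac{\kappa^{2t}}{484n}.$$
This contradicts the hypothesis. Thus $D+1>\delta^2N^t/16=(\kappa^2N)^t/1936$. □

The bound survives if the lift is required to be accurate only on average over the choice. Put $e_l=\ln P_l(\theta,x)-L_l(\phi(\theta),x)$, and replace (4) by $\sum_lP_le_l\le\varepsilon\le1$. Pinsker's inequality, with a dummy outcome carrying the mass missing from (3), gives
$$\sum_lP_le_l^+\le\varepsilon+\sum_l(e^{L_l}-P_l)^+\le\varepsilon+\sqrt{\varepsilon/2}.$$
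In the construction above, $r_l\le2P_l$ for large $\Gamma$. The term $\varepsilon$ in (5) may then be replaced by $2\max_\theta\sum_lr_le_l^+\le7\sqrt\varepsilon$. Hence the conclusion of Theorem 3 holds for such lifts whenever $7\sqrt\varepsilon\le\kappa^{2t}/(500n)$.

## 4. Construction of Lifts Under MEM

### 4.1. Lifts from Linear Bounds

For a task $x$ and a positive probability vector $r$, write
$$z_k=\ln\frac{P_k(\theta,x)}{r_k},\qquad b_k=\alpha_kV_k-\ln r_k=z_k+\alpha_k\lambda .$$

**Lemma 4.** *Let $\mathcal A$ be a $D$-dimensional linear space of functions on $\Theta$. Suppose that for every $x$ and every positive $r$ there are $A_1,\dots,A_K\in\mathcal A$ such that, on all of $\Theta$,*
$$A_k\ge z_k\quad(k\in\mathcal K),\qquad\sum_kr_kA_k\le\varepsilon .\tag{7}$$
*Then there is an $\varepsilon$-lift of dimension $D$.*

*Proof.* Let the coordinates of $\phi$ be a basis of $\mathcal A$, and let $\mathcal C$ be the convex hull of $\phi(\Theta)$. Each $A_k$ is a linear function $A_k^{x,r}(w)$ of $w=\phi(\theta)$. Define
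$$L_k(w,x)=\inf_r\big\{\ln r_k+A_k^{x,r}(w)\big\}-\varepsilon .$$
This function is concave and satisfies (4). In particular, it is finite on $\mathcal C$. The second inequality in (7) extends to $\mathcal C$ by linearity, so $\sum_kr_kL_k(w,x)\le\sum_kr_k\ln r_k$ for every positive $r$. Taking $r_k\propto e^{L_k(w,x)}$ gives (3). □

### 4.2. Bounded Scale Ratio

Let $m=r'\alpha$. The functions $b_k-\alpha_kr'b/m$ satisfy (7) with $\varepsilon=0$. Only the factor $1/m$ keeps them from lying in a small space that is independent of $r$. We replace this factor by a polynomial in such a way that the approximation error enters only through its square. This is what makes the exponent agree with Theorem 3.

**Theorem 4.** *If $\rho>1$, $t\ge1$ is an integer, and $16\rho^4\kappa^{2t}\le\varepsilon\le1$, then*
$$D^*\le(2K+d+1)(K+1)^{t+1}.$$

*Proof.* With $T_t$ the Chebyshev polynomial of degree $t$, put
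$$\omega=T_t\Big(\frac{\rho+1-2m}{\rho-1}\Big)\Big/T_t\Big(\frac{\rho+1}{\rho-1}\Big),\qquad h=\frac{1-\omega}{m}.$$
Then $h$ is a polynomial of degree $t-1$ in $m$. For $m\in[1,\rho]$ we have
$$|\omega|\le\delta:=2\kappa^t\le\frac{\sqrt\varepsilon}{2\rho^2}.$$

Let $v_l=r_l/\alpha_l$, and define the matrix
$$Q=(I-\mathbf 1r')(I-h\alpha r')(I-\alpha v').$$
Since $r'\mathbf 1=v'\alpha=1$, we have $r'Q=0$ and $Q\alpha=0$. In particular, $Qb=Qz$. Set $A_k=(Qb)_k+\varepsilon$, so that $\sum_kr_kA_k=\varepsilon$.

To compare $A_k$ with $z_k$, write the middle factor of $Q$ as $(I-\alpha r'/m)+(\omega/m)\alpha r'$. The outer factors leave the first summand unchanged. With $\Delta=-r'z=\mathrm{KL}(r\|P)$, we obtain
$$(Qz)_k=z_k+\frac{\alpha_k}{m}\Delta+\omega(\alpha_k-m)\sum_lr_l\Big(\frac1m-\frac1{\alpha_l}\Big)z_l .$$
From $r_lz_l\le P_l-r_l$ and Pinsker's inequality,
$$\sum_lr_l|z_l|=\Delta+2\sum_lr_lz_l^+\le\Delta+\|P-r\|_1\le\Delta+\sqrt{2\Delta}.$$
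Therefore
$$(Qz)_k-z_k\ge\frac\Delta\rho-\delta\rho\big(\Delta+\sqrt{2\Delta}\big)\ge\frac{\Delta}{2\rho}-\delta\rho\sqrt{2\Delta}\ge-\delta^2\rho^3\ge-\varepsilon .$$
This proves (7).

Finally, each $A_k$ is a linear combination of products of a monomial in $\alpha$ of degree at most $t+1$ with one of the $2K+d+1$ functions $1$, $a_l$, $\beta_j$, $1/\alpha_l$. These products do not depend on $x$ or $r$, so Lemma 4 applies. □

### 4.3. Large Scale Ratio

When $\rho$ is much larger than $K$ or $1/\varepsilon$, a smaller lift is obtained by grouping the alternatives according to the order of magnitude of their scales.

**Theorem 5.** *In the notation and parameter range of Theorem 1, there is an $\varepsilon$-lift of dimension at most $(d+1)\exp(O(\sqrt M\Lambda^4))$, with a universal implied constant.*

*Proof.* See the appendix.

Theorems 4 and 5 show that the lower bound on the number of variables is nearly tight. We do not claim that the resulting functions $L_k$ can be evaluated efficiently.

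## 5. Other Marginals and Other Losses

### 5.1. General Scale Families

Definition 1 applies without change to model (1). The next result covers uniform, normal, and logistic marginals, as well as the $t$-distributions from which Mishra et al. (2014) derive the marginal moment model.

**Theorem 6.** *Let $F$ be a continuous distribution function with a continuous positive density on the interval where $0<F<1$. For every $\rho>1$ and integer $t\ge1$, there are $\varepsilon,c>0$, depending only on $F$, $\rho$, and $t$, such that every $\varepsilon$-lift of model (1) has $D+1\ge cK^t$, for all $K\ge2$ and $d\ge1$.*

*Proof.* Use the scales and menus from the proof of Theorem 3, now with $n=t$, $N=\lfloor(K-1)/(2t)\rfloor$, and $p=1/(t+1)$. Then $r$ is uniform on the menu. Let $\psi$ be the product of the $t$ coordinates, with its sign chosen so that $\delta:=E[\psi f_R]\ge0$. Up to a nonzero factor, $\delta$ is a $t$th finite difference of $f_R$. The $t$th derivative of $f_R$ never vanishes, so $\delta>0$.

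Choose $q$ with $1-F(q)=p$, and put $a_k=(\eta-q)/\alpha_k$. On a menu, $P_k=1-F(q-\eta+\alpha_k\lambda)$. By the implicit function theorem, $\lambda=\eta/m+o(\eta)$ as $\eta\downarrow0$. Hence $\mathrm{KL}(r\|P)=O(\eta^2)$ and
$$\ln P_K=\ln p+\frac{F'(q)}p\,\eta\Big(1-\frac1m\Big)+o(\eta).$$
The error terms are uniform in $K$, because only $2^t$ scale vectors occur on a menu. For small $\eta$, all probabilities on the menu are positive, so Lemma 1 and the passage to menus remain valid.

If $D+1\le\delta^2N^t/16$, then Lemmas 1 and 2 give $\varepsilon\ge F'(q)\delta\eta-o(\eta)$. Fix $\eta$ so that the right-hand side is positive, and then take $\varepsilon$ smaller than it. We conclude that $D+1>\delta^2N^t/16$. The finitely many values of $K$ with $N=0$ are covered by decreasing $c$. □

### 5.2. General Convex Losses

We return to MEM and drop the requirement that the objective be a likelihood. Let $\ell_k(w,x)$ be real-valued losses that are convex in $w$ on a convex set $\mathcal C\subseteq\mathbb R^D$ and Borel measurable in $x$. Define the risk
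$$\mathcal R(w;\theta,x)=\sum_kP_k(\theta,x)\,\ell_k(w,x).$$
We say that the losses, together with a map $\phi:\Theta\to\mathcal C$, form an *exact convex calibration* if the following conditions hold for every task $x$.

(i) *Fisher consistency.* For every $\theta$, the point $\phi(\theta)$ minimizes $\mathcal R(\cdot\,;\theta,x)$ over $\mathcal C$.

(ii) *Quadratic growth.* There is a constant $c(x)>0$ such that, for all $\theta$ and $\tilde\theta$,
$$\mathcal R(\phi(\tilde\theta);\theta,x)-\mathcal R(\phi(\theta);\theta,x)\ge c(x)\,\|P(\tilde\theta,x)-P(\theta,x)\|_2^2 .$$

With known scales, both the negative log likelihood and the Fenchel–Young loss of Lin et al. (2026) have these properties. One unknown scale is enough to exclude all such losses.

**Theorem 7.** *Let $K\ge2$, $d\ge2$, and $\rho>1$. MEM has no exact convex calibration, and no $0$-lift, in any finite dimension. This remains true under the restriction $\alpha_1=\dots=\alpha_{K-1}=1$.*

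*Proof.* See the appendix.

The restriction is the scale pattern used in the empirical study of Mishra et al. (2014), where only the outside option has a scale of its own.

## 6. Conclusion

The convexity result of Mishra et al. (2014) cannot be extended to unknown scales by a reformulation of polynomial size. With at least two attributes, exact convex calibration of MEM is impossible. Approximate calibration of the likelihood is possible, and Theorems 1 and 2 determine its size up to the stated logarithmic terms. The lower and upper bounds are governed by the same quantity, the reciprocal of the share-weighted average scale.

The results concern objectives that are sums over observations, with a change of variables chosen before the data are seen. They do not exclude multistage estimators or successful local search. We have not optimized the constants in Theorem 3, and that theorem is informative only for large $K$. It would be useful to know the exact cost of approximate lifts for the small choice sets typical of conjoint studies, and whether the lifts of §4 can be made computationally efficient.

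## Appendix

### Proof of Lemma 2

Let $\Pi$ be the orthogonal projection in $L^2(\Omega)$ onto the span of the constant function and the coordinates of $\Phi$. Put $\psi_\sigma(s)=\psi(s_\sigma)$. Its Fourier expansion is
$$\psi_\sigma(s)=\sum_{|U|\ge t}\hat\psi(U)\prod_{i\in U}u_is_{ij_i},$$
where $|\hat\psi(U)|\le E|\psi|=1$.

Choose $\sigma$ uniformly at random, and let $h\in L^2(\Omega)$ have norm one. Averaging over the signs $u_i$ removes the cross terms, so
$$E_\sigma\langle\psi_\sigma,h\rangle^2=\sum_{|U|\ge t}\hat\psi(U)^2\,E_j\,\hat h\big(\{(i,j_i):i\in U\}\big)^2\le N^{-t}.$$
The inequality follows from Parseval's identity, because a given set of coordinates arises from at most one $U$, and then with probability $N^{-|U|}$.

Summing over an orthonormal basis of the range of $\Pi$ gives $E_\sigma\|\Pi\psi_\sigma\|_2^2\le(D+1)N^{-t}\le\delta^2/16$. Choose $\sigma$ with $\|\Pi\psi_\sigma\|_2\le\delta/4$, and let $G=\psi_\sigma-\Pi\psi_\sigma$. Then $G$ is orthogonal to $1$ and to the coordinates of $\Phi$. Since $s_\sigma$ is uniformly distributed and $\delta\le1$,
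$$E[G(s)f(s_\sigma)]\ge\frac{3\delta}4,\qquad E|G|\le\frac54 .$$
Take $g=G/\sum_s|G(s)|$. □

### Proof of Lemma 3

We use two classical results (see Achieser 1956). Markov's inequality states that $\|q'\|\le j^2\|q\|$ for a polynomial $q$ of degree $j$, in the uniform norm on $[-1,1]$. Chebyshev's formula states that, for $A>1$, the distance in this norm from $1/(A-y)$ to the polynomials of degree at most $j$ is $(A-\sqrt{A^2-1})^j/(A^2-1)$. Taking $A=(R+1)/(R-1)$ shows that the distance from $f_R$ to the polynomials of degree less than $t$ is
$$\mathcal E=\tfrac12(1-1/R)\,\kappa_R^{\,t-1}.$$

We pass from the interval to a grid as in Ehlich and Zeller (1964) and Rivlin and Cheney (1966). The Chebyshev expansion of $f_R$ is
$$f_R=R^{-1/2}\Big(1+2\sum_{j\ge1}\kappa_R^jT_j\Big).$$
Let $v$ be the sum of the terms with $j\ge t$. Then
$$\|v\|\le\frac{2\kappa_R^t}{\sqrt R\,(1-\kappa_R)}=(1-R^{-1/2})\kappa_R^{\,t-1}\le2\mathcal E .$$
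We have $\|T_j'\|\le j^2$, $(t+i)^2\le2t^2+2i^2$, and
$$(1-\kappa_R)\sum_{i\ge0}i^2\kappa_R^i\le\frac2{(1-\kappa_R)^2}\le2R .$$
Together these give $\|v'\|\le2\mathcal E(2t^2+4R)$.

Let $q$ have degree less than $t$, and put $Z=\|f_R-q\|\ge\mathcal E$. The function $f_R-q-v$ is a polynomial of degree less than $t$ and norm at most $3Z$. Thus
$$\|(f_R-q)'\|\le(7t^2+8R)Z\le nZ/2 .$$
Every point of $[-1,1]$ is within $1/n$ of the grid $\{-1,-1+2/n,\dots,1\}$. Hence $|f_R-q|\ge Z/2\ge\mathcal E/2$ at some grid point.

By linear programming duality, there is a signed measure on the grid whose absolute masses sum to one, which annihilates all such $q$, and under which $f_R$ has integral at least $\mathcal E/2$. Let $\psi$ be its density with respect to the law of the coordinate average $y$. The conditional expectation, given $y$, of a monomial of degree $j$ is a polynomial in $y$ of degree at most $j$ (Minsky and Papert 1969). Therefore $\psi$ has the required orthogonality. □

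### Proof of Theorem 5

Fix $x$ and a positive probability vector $r$. We construct functions that satisfy (7).

*Step 1: A bound for each subset.* For $S\subseteq\mathcal K$, let $m_S=\sum_{l\in S}r_l\alpha_l$ and $\mu_S=\sum_{l\notin S}r_l$. We have
$$\sum_{l\in S}r_lz_l\le\sum_{l\in S}(P_l-r_l)\le\mu_S .$$
For nonempty $S$, it follows that
$$\lambda\ge\lambda_S:=\frac{\sum_{l\in S}r_lb_l-\mu_S}{m_S}.$$
Define $A_k^S=b_k-\alpha_k\lambda_S$ for $k\in S$, and $A_k^S=-\ln r_k$ for $k\notin S$. For every $S$, including the empty set, $A_k^S\ge z_k$ and
$$\sum_kr_kA_k^S\le\mu_S+\sum_{k\notin S}r_k\ln\frac1{r_k}\le\chi(\mu_S),\qquad\chi(\mu):=\mu\ln\frac{eK}\mu .$$
The function $\chi$ is increasing on $[0,1]$, with $\chi(0)=0$. Put $\mu=\varepsilon/(8\Lambda)$ and $\zeta=\varepsilon/(2\chi(1))$. Since $\ln(8eK\Lambda/\varepsilon)\le4\Lambda$, we have $\chi(\mu)\le\varepsilon/2$.

*Step 2: A short list of subsets.* Let $\nu_k=\lfloor\log_2\alpha_k\rfloor$ and $\bar\nu=\lfloor\log_2\rho\rfloor$. We seek sets $S_1,\dots,S_J$, numbers $B_j>0$, and $\tau\in(0,1/2]$ with the following properties.

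- The membership of $k$ in $S_j$ depends only on $r$ and $\nu_k$.
- $B_j$ does not depend on $\theta$, and $m_{S_j}\le B_j$.
- For every $\alpha$ there is an index $j^*$ such that $m_{S_{j^*}}\ge\tau B_{j^*}$ and $\mu_{S_j}\le\mu$ for all $j\le j^*$.

Each of the following three lists has these properties.

(a) Take the single set $\mathcal K$, with $B=\rho$ and $\tau=1/(2\rho)$.

(b) Let $\gamma_k=\nu_k+\lfloor\log_2r_k\rfloor$, so that $2^{\gamma_k}\le r_k\alpha_k<2^{\gamma_k+2}$. For $i=\bar\nu,\bar\nu-1,\dots,\lfloor\log_2(1/K)\rfloor$, in this order, take the set $\{k:\gamma_k\le i\}$ with $B=4K\,2^i$. Let $\tau=1/(4K)$. The index $j^*$ corresponds to $i=\max_k\gamma_k$, and all sets up to that index equal $\mathcal K$.

(c) For $i=\bar\nu,\dots,0$, in this order, take the set $\{k:\nu_k\le i\}$ with $B=2^{i+1}$. Let $\tau=\mu/(2(\bar\nu+1))$. The index $j^*$ corresponds to the largest $i$ for which $\{k:\nu_k=i\}$ has $r$-mass at least $\mu/(\bar\nu+1)$.

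Use (a), (b), or (c) according as $M$ equals $\rho$, $K$, or $1/\varepsilon$. In each case, $J=O(\Lambda)$ and $1/\tau=O(M\Lambda^2)$.

*Step 3: Mixing the bounds.* Let
$$\omega(y)=\Big[T_t\Big(\frac{1+\tau-2y}{1-\tau}\Big)\Big/T_t\Big(\frac{1+\tau}{1-\tau}\Big)\Big]^2 .$$
Then $\omega(0)=1$ and $0\le\omega\le1$ on $[0,1]$. For a suitable $t=O(\tau^{-1/2}\ln(1/\zeta))=O(\sqrt M\Lambda^2)$, we also have $\omega\le\zeta$ on $[\tau,1]$. Put $\omega_j=\omega(m_{S_j}/B_j)$ and
$$\pi_j=(1-\omega_j)\prod_{i<j}\omega_i,\qquad\pi_0=\prod_{i\le J}\omega_i,\qquad A_k=\pi_0A_k^{\varnothing}+\sum_{j=1}^J\pi_jA_k^{S_j}.$$
The weights are nonnegative and sum to one, so $A_k\ge z_k$. Moreover,
$$\pi_0+\sum_{j>j^*}\pi_j=\prod_{i\le j^*}\omega_i\le\zeta .$$
Therefore $\sum_kr_kA_k\le\chi(\mu)+\zeta\chi(1)\le\varepsilon$.

*Step 4: Counting variables.* The polynomial $1-\omega(y)$ is divisible by $y$. Thus $\pi_j$ cancels the denominator $m_{S_j}$ in $A_k^{S_j}$. The resulting polynomial expression is also valid when $S_j$ is empty, since it then vanishes, as does $\pi_j$.

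It follows that $A_k$ is a polynomial of degree at most $2Jt+2$ in the $2K(\bar\nu+1)$ functions $\mathbf 1\{\nu_k=i\}$ and $\alpha_k\mathbf 1\{\nu_k=i\}$, with coefficients affine in $(a,\beta)$. The space of such polynomials does not depend on $x$ or $r$. Its dimension is at most
$$(K+d+1)\big(2K(\bar\nu+1)+1\big)^{2Jt+2}\le(d+1)\exp\big(O(\sqrt M\Lambda^4)\big).$$
Lemma 4 completes the proof. □

### Proof of Theorem 1

The upper bound is Theorem 5. For the lower bound, let $t=\lfloor\sqrt M/1200\rfloor$. The case $t<2$ is absorbed in $C$.

For $t\ge2$, restrict the lift to scales in $[1,t^2]\subseteq[1,\rho]$, and apply Theorem 3 with scale ratio $t^2$. Then $n=32t^2$, $N\ge2$, and
$$\kappa^{2t}=\Big(\frac{t-1}{t+1}\Big)^{2t}\ge\frac1{81}.$$
The hypothesis of Theorem 3 holds because $\varepsilon\le1/(1200t)^2\le1/(81\cdot500n)$. Hence $D^*+1\ge2^t/162000$. □

### Proof of Theorem 2

By Theorem 4, the upper limit is at most
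$$2+\Big\lceil\frac{\ln(16\rho^4/\varepsilon)}{2\ln(1/\kappa)}\Big\rceil .$$
By Theorem 3, the lower limit is at least the largest integer $t$ with
$$2t\ln(1/\kappa)+\ln\big(500\lceil16(t^2+\rho)\rceil\big)\le\ln(1/\varepsilon).$$
Both quantities have the stated form. □

### Proof of Theorem 7

Suppose that an exact convex calibration of dimension $D$ exists.

*Step 1: Reduction to two outcomes.* For $k<K$, take $a_k=0$, $\alpha_k=1$, and $x_k=0$. Let $x_K=(\xi_1,\xi_2,0,\dots,0)$ and $\alpha_K=\alpha$. The first $K-1$ alternatives are then equally likely, and $P_K$ solves
$$a_K+\beta_1\xi_1+\beta_2\xi_2=\frac{\ln P_K}\alpha-\ln\frac{1-P_K}{K-1}.\tag{8}$$

For the task determined by $\xi$, let $\ell_0$ be the average of $\ell_1,\dots,\ell_{K-1}$, and put
$$u=\ell_K-\ell_0,\qquad\mathcal R_p=p\ell_K+(1-p)\ell_0,\qquad H_\xi(p)=\inf_{w\in\mathcal C}\mathcal R_p(w).$$
Every $p\in(0,1)$ occurs as a value of $P_K$ when $a_K$ varies. By (i), $H_\xi$ is therefore finite and concave on $(0,1)$, and $u(\phi(\theta))$ is a supergradient of $H_\xi$ at $P_K(\theta,x)$. Suppose that $\theta$ and $\tilde\theta$ give probabilities $p$ and $\tilde p$. Adding (ii) to the same inequality with their roles exchanged gives
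$$(p-\tilde p)\big(u(\phi(\tilde\theta))-u(\phi(\theta))\big)\ge2c(x)(p-\tilde p)^2 .\tag{9}$$

*Step 2: Choice of tasks.* Call $(\xi,p)$ *regular* if the right derivative of $H_\xi$ is differentiable at $p$. For each $\xi$, almost every $p$ is regular, by Lebesgue's theorem on monotone functions. At a regular point, (9) gives $H_\xi''(p)<0$.

By convexity, the infimum defining $H_\xi$ can be taken over a fixed countable dense subset of the relative interior of $\mathcal C$. Hence $H_\xi(p)$ is Borel in $(\xi,p)$. The set of regular pairs is then Borel too, since monotonicity allows the limits that define it to be taken along rational increments. By Fubini's theorem, almost every pair is regular.

For $s\in(1,2)^2$ and $p\in(0,1)$, define
$$\xi(s,p)=\Big(\frac{\ln p}{s_1},\ -\frac1{s_2}\ln\frac{1-p}{K-1}\Big).$$
The map $(s,p)\mapsto(\xi(s,p),p)$ is a diffeomorphism onto its image. We can therefore fix $s$ so that $(\xi(s,p),p)$ is regular for almost every $p$.

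*Step 3: Choice of parameters.* Take distinct numbers $\alpha^{(1)},\dots,\alpha^{(D+2)}$ in $(1,\rho]$. Let $\theta_j(\eta)$ have $\alpha=\alpha^{(j)}$, $\beta=(s_1/\alpha^{(j)},s_2,0,\dots,0)$, and $a_K=\eta$. For each $\eta>0$, choose a balanced function $g^\eta$ on these $D+2$ parameters. Along some sequence $\eta\downarrow0$, we have $g^\eta\to g$ with $\sum_j|g_j|=1$. None of these choices depends on $p$.

Fix $p$ such that $(\xi(s,p),p)$ is regular, use the task $\xi(s,p)$, and write $H=H_{\xi(s,p)}$. By (8), the probability of alternative $K$ under $\theta_j(\eta)$ is
$$p_j=p+\eta\,\frac{p(1-p)\alpha^{(j)}}{1+p(\alpha^{(j)}-1)}+O(\eta^2).\tag{10}$$
Let $w_j=\phi(\theta_j(\eta))$. By regularity and the supergradient property,
$$u(w_j)=H'(p)+H''(p)(p_j-p)+o(\eta),\tag{11}$$
$$\mathcal R_p(w_j)-H(p)\le(p_j-p)\big(H'(p)-u(w_j)\big)=O(\eta^2).$$

*Step 4: The contradiction.* Define $E_\pm$ and the common mean $w$ from $g^\eta$ as in Lemma 1. By convexity, for either choice of signs,
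$$H(p)\le\mathcal R_p(w)\le p\,E_\mp\ell_K+(1-p)\,E_\pm\ell_0 .$$
Substituting $\ell_K=\mathcal R_p+(1-p)u$ and $\ell_0=\mathcal R_p-pu$ gives
$$2p(1-p)\Big|\sum_jg_j^\eta\,u(w_j)\Big|\le\max_j\mathcal R_p(w_j)-H(p)=O(\eta^2).$$
Insert (10) and (11), divide by $\eta$, and pass to the limit. Since $H''(p)\ne0$,
$$\sum_j\frac{g_j\,\alpha^{(j)}}{1+p(\alpha^{(j)}-1)}=0 .$$
This holds for almost every $p\in(0,1)$, so it is an identity of rational functions. The denominators have distinct zeros, which forces $g=0$. This contradicts $\sum_j|g_j|=1$.

Finally, consider a $0$-lift. Conditions (3) and (4) give $L_k(\phi(\theta),x)=\ln P_k(\theta,x)$. On the convex hull of $\phi(\Theta)$, the losses $\ell_k=-L_k$ are finite, and they satisfy (i) and (ii) by the inequalities of Gibbs and Pinsker. In this case $H_\xi(p)$ is the entropy of the choice probability vector. Every pair is then regular, so the argument applies without any measurability assumption. □
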